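# One Supermartingale Suffices: A Short Regret Proof for SOMBRL

Claude

*Autonomous unpublished manuscript*

## Abstract

We study SOMBRL, a model-based reinforcement learning algorithm that plans with the mean of a Gaussian process (GP) and adds the model's uncertainty to the reward. The main theorem of Sukhija et al. (2025) bounds its regret over $N$ episodes by $O(\Gamma_N^{3/2}\sqrt N)$, where $\Gamma_N$ is the maximum information gain. We give a short, self-contained proof. A single supermartingale shows both that the model is calibrated and that the bonus the agent expects *in its own model* has a small sum. The theorem then follows from one chain of inequalities, as for a bandit. The argument also gives the better rate $O(\Gamma_N\sqrt N)$ for the same algorithm under the same assumptions, and it extends to discounted returns.

## 1 Introduction

Optimistic exploration in model-based reinforcement learning (MBRL) usually requires a search over all plausible dynamics. SOMBRL (Sukhija et al., 2025) replaces this search by an uncertainty bonus in the mean model. This simplifies planning but complicates the analysis. The bonus is collected along *imagined* trajectories, while information is gained along *real* ones.

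**Related Works.** Sukhija et al. (2025) move the bonus from the model to the true system by applying a simulation lemma to the bonus itself. This costs a factor $\sqrt{\Gamma_N}$ relative to the bound of Kakade et al. (2020), whose algorithm does search over dynamics. Their proof also imports a confidence bound and a bound on sums of posterior variances. Iten et al. (2026) extend the analysis to drifting dynamics and spell out a further martingale step, which passes from expected to observed uncertainty. They too obtain the exponent $3/2$. Table 1 compares this route with ours, and Appendix A credits the ideas we use.

**Contributions**

1. We bound the imagined bonus directly. One application of Ville's inequality replaces the confidence bound, the transfer of the bonus, the martingale step and the variance-sum lemma.
2. We deduce the main theorem of Sukhija et al. (2025, Theorem 5.4), with $\Gamma_N^{3/2}$ improved to $\Gamma_N$. Beyond elementary facts about Gaussians and determinants, we quote only the inequalities of Ville and Pinsker.
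3. We obtain the same improvement for their discounted bound.

**Table 1.** Steps of the finite-horizon proof.

| Step | Sukhija et al. (2025), Iten et al. (2026) | This paper |
|---|---|---|
| Compare returns | Simulation lemma, in two forms | Lemma 4.3, in one form |
| Calibrate the model | Imported concentration theorem | Lemma 4.4 |
| Move the bonus to the true system | Simulation lemma again | Not needed |
| Pass to observed uncertainty | Martingale concentration | Not needed |
| Sum the uncertainty | Variance-sum lemma | Lemma 4.4, same inequality |

## 2 Problem Setting

The state $x_t\in\mathbb R^d$ starts at a given $x_0$ and evolves as
$$x_{t+1}=f^*(z_t)+w_t,\qquad z_t=(x_t,u_t).$$
Here $f^*$ is unknown, $w_t$ is noise, and the control $u_t\sim\pi(x_t)$ comes from a policy in a class $\Pi$. We write $\mathbb E^\pi_f$ for the expectation when $\pi$ is run with $f$ in place of $f^*$.

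**Task.** For a known reward $r$ and a horizon $T$, let
$$J(\pi,f)=\mathbb E_f^\pi\sum_{t=0}^{T-1}r(z_t),\qquad J(\pi)=J(\pi,f^*),\qquad \pi^*\in\arg\max_{\pi\in\Pi}J(\pi).$$
In episode $n$ the agent runs a policy $\pi_n$ on the true system for $T$ steps. Its regret is $R_N=\sum_{n=1}^N\big(J(\pi^*)-J(\pi_n)\big)$.

## 3 The SOMBRL Algorithm

Fix a kernel $k$ and a noise level $\sigma>0$. For a dataset $D=((z_i,y_i))_{i\le m}$, put $K_D=[k(z_i,z_l)]_{i,l}$ and $k_D(z)=[k(z_i,z)]_i$. Let $y^j\in\mathbb R^m$ collect the $j$-th coordinates of the outputs. The GP mean and variance are
$$\mu_{D,j}(z)=k_D(z)^\top(K_D+\sigma^2I)^{-1}y^j,\qquad s_D^2(z)=k(z,z)-k_D(z)^\top(K_D+\sigma^2I)^{-1}k_D(z).$$
All $d$ entries of the uncertainty vector $\boldsymbol\sigma_D(z)$ equal $s_D(z)$, so $\|\boldsymbol\sigma_D(z)\|=\sqrt d\,s_D(z)$.

Let $D_n$ consist of the transitions $(z_t,x_{t+1})$ of the first $n$ episodes. In episode $n$, SOMBRL uses $\mu_n=\mu_{D_{n-1}}$, $\boldsymbol\sigma_n=\boldsymbol\sigma_{D_{n-1}}$ and a weight $\lambda_n$. It selects
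$$\pi_n\in\arg\max_{\pi\in\Pi}J_n(\pi),\qquad J_n(\pi)=J(\pi,\mu_n)+\lambda_n\Sigma_n(\pi),\qquad \Sigma_n(\pi)=\mathbb E^\pi_{\mu_n}\sum_{t=0}^{T-1}\|\boldsymbol\sigma_n(z_t)\|. \tag{1}$$
As usual, all functions are measurable, and the maximizers are taken to exist and to depend measurably on the past.

## 4 Theoretical Results

### 4.1 Assumptions

We use the assumptions of Sukhija et al. (2025), except that we do not need continuity of the dynamics or the policies.

**Assumption 4.1** (Bounded rewards and Gaussian noise). The reward takes values in $[0,R_{\max}]$, and the $w_t$ are independent with law $\mathcal N(0,\sigma^2I)$.

**Assumption 4.2** (Kernel regularity). Each coordinate $f_j^*$ belongs to the reproducing kernel Hilbert space $\mathcal H_k$, with $\|f_j^*\|_k\le B$. Also, $k(z,z)\le\sigma_{\max}$ for all $z$.

The maximum information gain (Srinivas et al., 2010) is
$$\Gamma_m=\sup_{|D|\le m}\tfrac12\log\det(I+\sigma^{-2}K_D),$$
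where inputs may repeat. We exclude the trivial kernel $k\equiv0$, so that $\Gamma_1>0$. Fix $\delta\in(0,1)$ and set
$$\beta_n=\sqrt{B^2+4\Gamma_{nT}+2\log(1/\delta)},\qquad c=\sigma^2+d\,\sigma_{\max}.$$
The notation $O(\cdot)$ hides factors independent of the number of episodes.

### 4.2 Regret bounds

Complete proofs of the following statements are in Appendix B. We start with a standard comparison of two systems.

**Lemma 4.3.** *Let Assumption 4.1 hold. For all dynamics $f,g$, every policy $\pi$ and every function $G(z_0,\dots,z_m)$ with values in $[0,M]$,*
$$\big|\mathbb E_f^\pi G-\mathbb E_g^\pi G\big|\le\frac M{2\sigma}\,\mathbb E_g^\pi\sum_{t=0}^{m-1}\|f(z_t)-g(z_t)\|.$$

The next lemma is the key step. It concerns the uncertainty that the agent expects to meet in its model,
$$a_n=\max_{0\le t<T}\ \mathbb E^{\pi_n}_{\mu_n}\|\boldsymbol\sigma_n(z_t)\|.$$
This number is known before episode $n$ is run.

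**Lemma 4.4.** *Let Assumptions 4.1 and 4.2 hold, and let each $\pi_n$ be chosen from the past in any way. With probability at least $1-\delta$, for all $n\ge1$ and all $z$,*
$$\text{(a)}\quad\|f^*(z)-\mu_n(z)\|\le\beta_{n-1}\|\boldsymbol\sigma_n(z)\|,\qquad\qquad\text{(b)}\quad\sum_{i=1}^na_i^2\le dc\,\beta_n^2.$$

*Proof Sketch:* The GP marginal likelihood divided by the true likelihood is a martingale, and this is the classical source of (a). We multiply it by $\det(I+\sigma^{-2}K_{D_n})^{-d/2}$. In episode $n$ the product shrinks in expectation by a factor of at most $e^{-a_n^2/(2c)}$. The mean model appears here because the true dynamics cancel against the denominator of the likelihood ratio. Ville's inequality then gives (a) and (b) together.

**Theorem 4.5** (Finite horizon setting). *Let Assumptions 4.1 and 4.2 hold, and run (1) with $\lambda_n\ge TR_{\max}\beta_{n-1}/(2\sigma)$. With probability at least $1-\delta$, for all $N\ge1$,*
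$$R_N\le2T\Big(\max_{n\le N}\lambda_n\Big)\beta_N\sqrt{dcN}.$$
*Moreover, $\beta_n=O(\sqrt{\Gamma_n})$. Hence, for any such weights of order $\sqrt{\Gamma_n}$,*
$$R_N=O\big(\Gamma_N\sqrt N\big),\qquad\text{and in particular}\qquad R_N=O\big(\Gamma_N^{3/2}\sqrt N\big).$$

*Proof Sketch:* By Lemma 4.3 and (a), the bonus $\lambda_n\Sigma_n(\pi)$ bounds the error of the predicted return. The regret of an episode is therefore at most twice the bonus of the chosen policy, and (b) sums these bonuses.

The order $\Gamma_N\sqrt N$ is the one that Kakade et al. (2020) obtain, in expectation, by optimizing over the dynamics.

Now let $\gamma\in(0,1)$. In the discounted setting, $\sum_{t<T}$ is replaced by $\sum_{t\ge0}\gamma^t$ in the definitions of $J$ and $\Sigma_n$. Episode $n$ lasts $T_n=\max\{1,\lceil\log n/\log(1/\gamma)\rceil\}$ steps, and $\Gamma_{T_1+\dots+T_n}$ replaces $\Gamma_{nT}$ in $\beta_n$.

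**Theorem 4.6** ($\gamma$-discounted, infinite horizon setting). *Let Assumptions 4.1 and 4.2 hold, and let $\lambda_n\ge\gamma R_{\max}\beta_{n-1}/(2\sigma(1-\gamma))$ with $\lambda_n=O(\beta_n)$. With probability at least $1-\delta$, we have $R_N=O\big(\Gamma_{\lceil N\log N\rceil}\sqrt N\big)$ for all $N\ge2$.*

### 4.3 Selecting $\lambda_n$

In the finite-horizon case, Sukhija et al. (2025) take
$$\lambda_n=\max\{R_{\max},\sigma_{\max}\}\,T(1+\sqrt d)\,\beta'_{n-1}/\sigma,$$
where $\beta'_n$ is a confidence width of order $\sqrt{\Gamma_n}$. Theorem 4.5 covers this choice as soon as $\beta_n'\ge\beta_n/4$. An example is the usual width $\beta'_n=B+\sqrt{2\Gamma_{nT}+2\log(d/\delta)}$.

Every other calibrated width is covered too, because the lower bound on $\lambda_n$ is used only together with (a). If (a) holds for $\beta'$ with probability at least $1-\delta'$, the same proof gives the same regret bound with probability at least $1-\delta-\delta'$.

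## 5 Conclusion

The bonus of SOMBRL can be summed in the mean model, where the algorithm computes it. This removes two steps from the regret analysis, merges two others, and saves a factor $\sqrt{\Gamma_N}$.

A limitation is that the argument uses Gaussian likelihoods and resets. We make no claim about the separate sub-Gaussian and nonepisodic theorems of Sukhija et al. (2025).

## A Related Work

**Theory of optimistic MBRL.** The algorithm, and the observation that its objective is optimistic, are due to Sukhija et al. (2025). So is the logarithmic episode length in Theorem 4.6. Their proof uses the performance difference lemma, a Gaussian inequality of Kakade et al. (2020, Lemma C.2) and a variance-sum bound of Curi et al. (2020, Lemma 17). The extensions by Iten et al. (2026) and Nabail et al. (2026) keep the exponent $3/2$. Song and Sun (2021) earlier proved sample complexity bounds for planning with bonuses in learned models of this kind.

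Lemma 4.3 is a total variation form of the simulation lemma (Kearns and Singh, 2002). Comparing whole trajectory laws is also standard (Foster et al., 2021). The final chain of inequalities is the usual upper confidence bound argument (Srinivas et al., 2010).

**Likelihood mixtures.** Confidence sets built from a mixture likelihood ratio go back to Ville (1939) and Robbins (1970). For linear and kernel models, see Abbasi-Yadkori et al. (2011), Chowdhury and Gopalan (2017), Neiswanger and Ramdas (2020), Flynn and Reeb (2024) and Kirschner et al. (2025). Part (a) of Lemma 4.4 is an instance of this method. The algebra in Lemma B.1 is classical; for its first identity, compare Kakade et al. (2005) and Zhdanov and Kalnishkan (2011).

To our knowledge, the new ingredients are the extra determinant factor in the supermartingale and inequality (3). Together they give part (b) of Lemma 4.4.

## B Proofs

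We use two classical inequalities.

- **Ville.** A nonnegative supermartingale with $W_0=1$ satisfies $\mathbb P(\sup_nW_n\ge1/\delta)\le\delta$.
- **Pinsker.** $\mathrm{TV}\le\sqrt{\mathrm{KL}/2}$. In particular, $\mathrm{TV}\big(\mathcal N(a,\sigma^2I),\mathcal N(b,\sigma^2I)\big)\le\|a-b\|/(2\sigma)$.

### B.1 Gaussian process identities

For $f\in\mathcal H_k^d$, let $\|f\|_k^2=\sum_j\|f_j\|_k^2$. For a dataset $D$, define
$$\|f\|_D^2=\|f\|_k^2+\sigma^{-2}\sum_i\|f(z_i)\|^2,\qquad v(D)=\det(I+\sigma^{-2}K_D)^{-d/2},$$
$$L_f(D)=\frac{\prod_{j=1}^d\mathcal N(y^j;0,K_D+\sigma^2I)}{\prod_i\mathcal N(y_i;f(z_i),\sigma^2I)}.$$
Thus $L_f$ is the GP marginal likelihood divided by the likelihood under $f$. On the empty dataset, $v=L_f=1$.

**Lemma B.1.** *For every $f\in\mathcal H_k^d$, dataset $D$ and input $z$:*

(i) $L_f(D)=v(D)\exp\big(\tfrac12\|f-\mu_D\|_D^2-\tfrac12\|f\|_k^2\big)$.

(ii) $\|f(z)\|\le s_D(z)\,\|f\|_D$.

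(iii) *Appending a transition with input $z$ multiplies $v(D)^2$ by at most $1-\|\boldsymbol\sigma_D(z)\|^2/c$.*

*Proof.* Let $A=K_D+\sigma^2I$. Claims (i) and (ii) can be checked one coordinate at a time, so take $d=1$ for them.

(i) With $\alpha=A^{-1}y$, we have $\mu_D=\sum_i\alpha_ik(z_i,\cdot)$ and $y_i-\mu_D(z_i)=\sigma^2\alpha_i$. Write $f=\mu_D+g$ and expand the squares on the left below. The cross terms $2\langle\mu_D,g\rangle_k$ and $-2\sum_i\alpha_ig(z_i)$ cancel, which leaves
$$\|f\|_k^2+\sigma^{-2}\sum_i(y_i-f(z_i))^2=y^\top A^{-1}y+\|g\|_D^2.$$
Substituting this into the ratio of the two Gaussian densities gives (i).

(ii) Put $b=A^{-1}k_D(z)$ and $h=k(z,\cdot)-\sum_ib_ik(z_i,\cdot)$. Then $f(z)=\langle f,h\rangle_k+\sum_ib_if(z_i)$ and $\|h\|_k^2+\sigma^2\|b\|^2=s_D^2(z)$. Apply Cauchy–Schwarz.

(iii) By the Schur complement formula, the factor is $(1+s_D^2(z)/\sigma^2)^{-d}$. Bernoulli's inequality bounds it by $\sigma^2/(\sigma^2+\|\boldsymbol\sigma_D(z)\|^2)$. The claim follows because $\sigma^2+\|\boldsymbol\sigma_D(z)\|^2\le c$. ∎

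### B.2 Analysis for the finite horizon case

**Proof of Lemma 4.3.** The policy is the same in both systems, so the likelihood ratio of the two trajectory laws is
$$\ell=\prod_{t<m}\ell_t,\qquad \ell_t=\frac{\mathcal N(x_{t+1};f(z_t),\sigma^2I)}{\mathcal N(x_{t+1};g(z_t),\sigma^2I)}.$$
We have $(1-\ell)_+\le1-\prod_t\min\{1,\ell_t\}\le\sum_t(1-\ell_t)_+$. Since $\mathbb E^\pi_g\ell=1$ and $0\le G\le M$,
$$\big|\mathbb E_f^\pi G-\mathbb E_g^\pi G\big|=\big|\mathbb E_g^\pi[(1-\ell)G]\big|\le M\,\mathbb E_g^\pi(1-\ell)_+\le M\sum_{t<m}\mathbb E_g^\pi(1-\ell_t)_+.$$
Given $z_t$, the mean of $(1-\ell_t)_+$ is the total variation distance between the two Gaussians in $\ell_t$. By Pinsker's inequality it is at most $\|f(z_t)-g(z_t)\|/(2\sigma)$. ∎

**Proof of Lemma 4.4.** We show that
$$W_n=L_{f^*}(D_n)\,v(D_n)\,\exp\Big(\frac1{2c}\sum_{i=1}^na_i^2\Big)$$
is a supermartingale.

Condition on the past before episode $n$, which fixes $D=D_{n-1}$, $\mu=\mu_n$, $\pi=\pi_n$ and $a_n$. Let $D^t$ be $D$ with the first $t$ transitions of the episode appended, and put
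$$\rho_t=\frac{L_\mu(D^t)}{L_\mu(D)},\qquad v_t=\frac{v(D^t)}{v(D)}.$$
The quotient $L_{f^*}(D^T)/L_{f^*}(D)$ equals $\rho_T$ times the density of the episode under $\mu$ relative to $f^*$. Therefore
$$\mathbb E^\pi_{f^*}\big[W_n/W_{n-1}\big]=e^{a_n^2/(2c)}\;\mathbb E^\pi_\mu[\rho_Tv_T]. \tag{2}$$

We need three facts about the last expectation.

- Both $\rho_t$ and $v_{t+1}$ are determined by $z_0,\dots,z_t$, because $v$ depends only on inputs.
- We have $\mathbb E^\pi_\mu[\rho_{t+1}\mid z_0,\dots,z_t]=\rho_t$. Indeed, the density of $x_{t+1}$ cancels the new factor in the denominator of $L_\mu$. Integrating $x_{t+1}$ out of the Gaussian numerator then returns the previous numerator.
- We have $v_{t+1}\le v_t\le\rho_t$. The first inequality follows from Lemma B.1(iii). For the second, Lemma B.1(i) with $f=\mu=\mu_D$ gives $\rho_t=v_t\exp\big(\frac12\|\mu-\mu_{D^t}\|_{D^t}^2\big)$.

The map $x\mapsto\rho_tx-x^2/2$ is increasing for $x\le\rho_t$. Hence
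$$\mathbb E^\pi_\mu\big[\rho_{t+1}v_{t+1}-\tfrac12v_{t+1}^2\ \big|\ z_0,\dots,z_t\big]=\rho_tv_{t+1}-\tfrac12v_{t+1}^2\le\rho_tv_t-\tfrac12v_t^2.$$
Starting from $\rho_0=v_0=1$, we obtain
$$\mathbb E^\pi_\mu[\rho_Tv_T]\le\tfrac12+\tfrac12\,\mathbb E^\pi_\mu[v_T^2]. \tag{3}$$

The value of $v$ does not depend on the order of the data. For any $t<T$ we may therefore append $z_t$ first, and Lemma B.1(iii) gives $v_T^2\le1-\|\boldsymbol\sigma_n(z_t)\|^2/c$. Taking the $t$ that attains $a_n$ and using Jensen's inequality, we get $\mathbb E^\pi_\mu[v_T^2]\le1-a_n^2/c$. So the right side of (2) is at most $e^{a_n^2/(2c)}\big(1-a_n^2/(2c)\big)\le1$, and $W_n$ is a supermartingale.

By Ville's inequality, with probability at least $1-\delta$ we have $W_n\le1/\delta$ for all $n\ge0$. Take logarithms and use Lemma B.1(i), together with $\|f^*\|_k^2\le dB^2$ and $v(D_n)\ge e^{-d\Gamma_{nT}}$. This gives
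$$\|f^*-\mu_{D_n}\|_{D_n}^2+\frac1c\sum_{i=1}^na_i^2\ \le\ dB^2+4d\,\Gamma_{nT}+2\log\frac1\delta\ \le\ d\beta_n^2.$$
The second term on the left yields (b). The first term at index $n-1$, combined with Lemma B.1(ii), yields (a). ∎

**Proof of Theorem 4.5.** Work on the event of Lemma 4.4. Apply Lemma 4.3 to the total reward, with $f=f^*$, $g=\mu_n$, $m=T$ and $M=TR_{\max}$. By (a) and the choice of $\lambda_n$,
$$|J(\pi)-J(\pi,\mu_n)|\le\lambda_n\Sigma_n(\pi)\qquad\text{for all }n\text{ and }\pi. \tag{4}$$
Since $\pi_n$ maximizes $J_n$,
$$J(\pi^*)\le J_n(\pi^*)\le J_n(\pi_n)\le J(\pi_n)+2\lambda_n\Sigma_n(\pi_n). \tag{5}$$
Now $\Sigma_n(\pi_n)\le Ta_n$, and (b) with Cauchy–Schwarz gives $\sum_{n\le N}a_n\le\beta_N\sqrt{dcN}$. Summing (5) over $n$ proves the explicit bound.

The determinant of a positive definite matrix is at most the product of the determinants of its diagonal blocks (Fischer's inequality). Thus $\Gamma_{qm}\le q\Gamma_m$ for positive integers $q,m$. Since also $\Gamma_N\ge\Gamma_1>0$, we have $\beta_N=O(\sqrt{\Gamma_N})$ and $\Gamma_N=O(\Gamma_N^{3/2})$. The stated rates follow. ∎

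### B.3 Analysis for the discounted infinite horizon case

**Proof of Theorem 4.6.** The proof of Lemma 4.4 treats one episode at a time. It therefore applies with $T_n$ in place of $T$ in episode $n$, including in the definition of $a_n$, and with the modified $\beta_n$.

On the resulting event, apply Lemma 4.3 to each reward $r(z_m)$ and use (a):
$$|J(\pi)-J(\pi,\mu_n)|\le\frac{R_{\max}\beta_{n-1}}{2\sigma}\sum_{m\ge0}\gamma^m\sum_{t<m}\mathbb E^\pi_{\mu_n}\|\boldsymbol\sigma_n(z_t)\|=\frac{\gamma R_{\max}\beta_{n-1}}{2\sigma(1-\gamma)}\,\Sigma_n(\pi).$$
So (4) and (5) hold for the discounted quantities.

Split the sum defining $\Sigma_n$ at $T_n$. Since $\gamma^{T_n}\le1/n$, we get $(1-\gamma)\Sigma_n(\pi_n)\le a_n+\sqrt{d\sigma_{\max}}/n$. Summing (5) and using (b),
$$R_N\le\frac{2\max_{n\le N}\lambda_n}{1-\gamma}\Big(\beta_N\sqrt{dcN}+\sqrt{d\sigma_{\max}}\,(1+\log N)\Big)=O\big(\beta_N^2\sqrt N\big).$$
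Finally, $T_1+\dots+T_N=O(N\log N)$ and $\Gamma_{qm}\le q\Gamma_m$, so $\beta_N^2=O(\Gamma_{\lceil N\log N\rceil})$. ∎
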